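\documentclass[11pt]{article}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{A One Dimensional Proof of Differential Privacy for Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hall, Rinaldo and Wasserman proved that a function can be released with
differential privacy by adding a Gaussian process, scaled to the sensitivity of
the function in the reproducing kernel Hilbert space (RKHS) of the process.
Previous proofs pass to a limit from multivariate normal densities, or else use
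the Cameron--Martin theorem. We give a short proof that does neither. By the
Cauchy--Schwarz inequality, the noise has the law of one normal variable times
the difference of two neighboring functions, plus an independent process.
Privacy then follows from a pointwise inequality for the normal density on the
line. The argument covers every index set and every covariance, singular or not,
and it recovers the original constant. As examples we treat Brownian noise and
outputs in a Banach space.
\end{abstract}

\section{Introduction}

Consider a database $D$ whose owner wishes to publish a function $f_D$ computed
from it, such as a density estimate or a classifier. {\em Differential privacy}
\cite{DMNS} asks that the published function be random, with a law that changes
little when one record changes. Hall, Rinaldo and Wasserman \cite{HRW} showed
that, for $0<\alpha\le 1$, it is $(\alpha,\beta)$-differentially private to publish
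$$
f_D+\frac{c\Delta}{\alpha}\,G,\qquad c\ge\sqrt{2\log(2/\beta)}.
$$
Here $G$ is a centered Gaussian process with covariance $K$, and $\Delta$ bounds
the norm of $f_D-f_{D'}$ in the RKHS of $K$ for all neighboring $D,D'$. In this
paper we give a simpler proof of their theorem.

The literature contains two approaches (see the discussion in
\cite[Section 4.1]{Soto}). The first is that of \cite{HRW}. It compares
multivariate normal densities on each finite set of points, controls the inverse
Gram matrices by a projection in the RKHS, and takes a limit. The second is due
to Mirshani, Reimherr and Slavkovi\'c \cite{MRS}, who obtain densities on the
function space from the Cameron--Martin theorem. Versions for R\'enyi and Gaussian
differential privacy appear in \cite{Jiang,Raisa,Soto,Chen}. The closest to our
argument is that of Chen, Chen, Song and Awan \cite[Theorem 6]{Chen}, who use the
Cameron--Martin density to reach a testing problem on the real line.

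We reach the real line without any density in higher dimensions. Let
$u=(f_D-f_{D'})/\Delta$. Then $K(s,t)-u(s)u(t)$ is again a covariance, so $G$ has
the law of $W+Zu$, where $Z$ is a standard normal variable independent of the
process $W$. Replacing $D$ by $D'$ merely shifts $Z$.

The ingredients are classical. The positivity of $K(s,t)-u(s)u(t)$ is the easy
half of a standard description of the unit ball of an RKHS \cite{Aron,PR}.
Splitting one direction off a Gaussian law is familiar in the theory of Gaussian
measures \cite{Bog}, and for vectors it is done by a rotation in
\cite[Appendix A]{DR}. Ordering normal experiments by a positive semidefinite
difference goes back at least to \cite{HT}. Our scalar inequality is a pointwise
form of the Chernoff bound, in place of the tail estimate usually applied to
Gaussian noise \cite{DKMMN,DR}. What we add is the observation that privacy
depends only on the law of the noise, so that $G$ may be {\em built from} $Z$
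and $W$. The work of {\em recovering} $Z$ from $G$, for which the earlier proofs
need matrix inverses or limits, then disappears. We have not seen the theorem
proved in this way.

{\em Outline.} Section~\ref{sec:dp} gives the definition of privacy and the
scalar inequality. Section~\ref{sec:functions} proves the theorem and compares
the proof with earlier ones. The whole argument is Lemma~\ref{lem:scalar},
Proposition~\ref{prop:main} and Corollary~\ref{cor:rkhs}.
Section~\ref{sec:examples} contains two examples.

\section{Differential Privacy}
\label{sec:dp}

Let $\mathcal{D}$ be a set of databases with a symmetric relation $D\sim D'$,
which usually means that $D$ and $D'$ differ in one record. A randomized release
is described by its laws $P_D$ on a measurable space $(\Omega,\mathcal{A})$.

\begin{defn}[Differential Privacy]
The release is $(\alpha,\beta)$-differentially private if
\begin{equation}
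\label{eq:dp}
P_D(A)\le e^\alpha P_{D'}(A)+\beta
\qquad\text{for all } D\sim D' \text{ and } A\in\mathcal{A}.
\end{equation}
\end{defn}

From now on $\alpha,\beta,c$ are any positive numbers with
\begin{equation}
\label{eq:c}
e^{(\alpha-c^2)/2}\le\beta,
\end{equation}
and $\mu=\alpha/c$. This includes all the parameters of \cite{HRW}: if
$\alpha\le1$ and $c^2\ge2\log(2/\beta)$, the left side of (\ref{eq:c}) is at most
$\sqrt{e}\,\beta/2<\beta$.

\subsection{Differential Privacy of a Single Number}

Let $Z$ be a standard normal variable, with density
$\varphi(z)=(2\pi)^{-1/2}e^{-z^2/2}$.

\begin{lem}
\label{lem:scalar}
Every measurable $p:\R\to[0,1]$ satisfies
$\E\,p(Z)\le e^\alpha\,\E\,p(Z-\mu)+\beta$.
\end{lem}

\begin{proof}
For $z\in\R$ put $y=z-c+\mu/2$. Expanding the squares and using $\alpha=\mu c$,
$$
e^\alpha\varphi(z+\mu)+e^{(\alpha-c^2)/2}\varphi(z-c)
=\left(e^{-\mu y}+e^{cy}\right)\varphi(z)\ \ge\ \varphi(z),
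$$
since one of $-\mu y$ and $cy$ is nonnegative. Multiply by $p(z)$ and integrate.
The first term on the left gives $e^\alpha\,\E\,p(Z-\mu)$, and the second gives at
most $\beta$ by (\ref{eq:c}).
\end{proof}

\section{Approximate Differential Privacy for Functions}
\label{sec:functions}

Let $T$ be any set and let $\{f_D:D\in\mathcal{D}\}\subset\R^T$. We equip $\R^T$
with the cylinder $\sigma$-field $\cF$, which is generated by the evaluations
$f\mapsto f(t)$. A symmetric function $K:T\times T\to\R$ is positive semidefinite
if $\sum_{i,j}a_ia_jK(x_i,x_j)\ge0$ for all finite lists of points $x_i\in T$ and
numbers $a_i\in\R$.

We use only the fact by which Gaussian processes are specified in the first
place: {\em every positive semidefinite $K$ is the covariance of a centered
Gaussian process, and $K$ determines the law of that process on $(\R^T,\cF)$.}
This is Kolmogorov's existence theorem \cite[Section 36]{Bill} for normal
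distributions.

\subsection{Differential Privacy via Splitting the Noise}

\begin{prop}
\label{prop:main}
Let $G$ be a centered Gaussian process with covariance $K$, and let $\Delta\ge0$.
Suppose that, for all $D\sim D'$ and all finite lists $x_i\in T$, $a_i\in\R$,
\begin{equation}
\label{eq:sens}
\Big(\sum_i a_i\,(f_D-f_{D'})(x_i)\Big)^2\le\Delta^2\sum_{i,j}a_ia_jK(x_i,x_j).
\end{equation}
Then $f_D+\sigma G$, with $\sigma=c\Delta/\alpha$, is
$(\alpha,\beta)$-differentially private on $(\R^T,\cF)$.
\end{prop}

\begin{proof}
Fix $D\sim D'$ and $A\in\cF$. If $\Delta=0$ then $f_D=f_{D'}$ and there is nothing
to prove. Otherwise let $u=(f_D-f_{D'})/\Delta$, so that $f_{D'}=f_D-\sigma\mu u$.

Condition (\ref{eq:sens}) says that $K(s,t)-u(s)u(t)$ is positive semidefinite.
Let $W$ be a centered Gaussian process with this covariance, independent of $Z$.
Then $W+Zu$ is a centered Gaussian process with covariance $K$, so it has the law
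of $G$. Define
$$
p(z)=P\big(f_D+\sigma(W+zu)\in A\big).
$$
The map $(z,w)\mapsto f_D+\sigma(w+zu)$ is jointly measurable, because each of its
coordinates is. Hence, by Fubini's theorem, $p$ is measurable and
\begin{equation}
\label{eq:reduce}
P_D(A)=\E\,p(Z),\qquad P_{D'}(A)=\E\,p(Z-\mu).
\end{equation}
Lemma~\ref{lem:scalar} now gives (\ref{eq:dp}).
\end{proof}

\subsection{Sensitivity in a Reproducing Kernel Hilbert Space}

Let $\cH$ be the RKHS of $K$. Thus $\cH$ is a Hilbert space of functions on $T$
which contains each $K_x=K(x,\cdot)$, and $f(x)=\langle f,K_x\rangle_\cH$ for
$f\in\cH$. We can now deduce the theorem of Hall, Rinaldo and Wasserman
\cite[Corollary 3.5]{HRW}.

\begin{cor}
\label{cor:rkhs}
Let $G$ be a centered Gaussian process with covariance $K$. Suppose that
$f_D-f_{D'}\in\cH$ and $\|f_D-f_{D'}\|_\cH\le\Delta$ whenever $D\sim D'$. Then
$$
\tilde f_D=f_D+\frac{c\Delta}{\alpha}\,G
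$$
is $(\alpha,\beta)$-differentially private on $(\R^T,\cF)$ under (\ref{eq:c}), and
in particular when $0<\alpha\le1$ and $c\ge\sqrt{2\log(2/\beta)}$.
\end{cor}

\begin{proof}
For $f\in\cH$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:cs}
\Big(\sum_i a_if(x_i)\Big)^2
=\Big\langle f,\sum_i a_iK_{x_i}\Big\rangle_\cH^2
\le\|f\|_\cH^2\sum_{i,j}a_ia_jK(x_i,x_j).
\end{equation}
Taking $f=f_D-f_{D'}$ yields (\ref{eq:sens}).
\end{proof}

This completes the proof. The next two remarks show that nothing was lost by
shortening it.

\begin{remark}
The two matrix statements on which the corollary rests in \cite{HRW} follow as
well. Let $M=(K(x_i,x_j))_{i,j}$ be invertible, as is assumed there for distinct
points, and let $v=(f(x_i))_i$. Substituting $b=M^{1/2}a$ shows that
$$
\sup_{a\ne0}\frac{(a^\top v)^2}{a^\top Ma}
=\sup_{b\ne0}\frac{(b^\top M^{-1/2}v)^2}{\|b\|_2^2}=\|M^{-1/2}v\|_2^2 .
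$$
So (\ref{eq:cs}) gives $\|M^{-1/2}v\|_2\le\|f\|_\cH$, which is
\cite[Proposition 3.4]{HRW}. Likewise, the hypothesis of
\cite[Proposition 3.3]{HRW} is that $\|M^{-1/2}v\|_2\le\Delta$ for $f=f_D-f_{D'}$
on every finite set of points. This implies (\ref{eq:sens}), since repeated points
may be merged. Hence that result is contained in Proposition~\ref{prop:main}.
\end{remark}

\begin{remark}
The sharper constant of later work also follows. By (\ref{eq:reduce}),
$$
P_D(A)-e^\alpha P_{D'}(A)=\int p(z)\big[\varphi(z)-e^\alpha\varphi(z+\mu)\big]\,dz .
$$
The bracket equals $(1-e^{-\mu y})\varphi(z)$, and so is positive exactly when
$z>c-\mu/2$. Therefore the integral is at most
$\Phi(-c+\mu/2)-e^\alpha\Phi(-c-\mu/2)$, where $\Phi$ is the standard normal
distribution function. This is the exact value of $\beta$ found for vectors in
\cite{BW} and extended to functions in \cite{Raisa,Soto,Chen}.
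\end{remark}

\subsection{Comparison with Earlier Proofs}

Both earlier approaches need an estimate for a single normal variable, which is
the role of Lemma~\ref{lem:scalar}. The difference lies in what they need besides.

The proof in \cite{HRW} computes a ratio of multivariate densities, assumes that
the Gram matrices are invertible, verifies that an operator built from their
inverses is an orthogonal projection, and extends (\ref{eq:dp}) from finite sets
of points to $\cF$.

The proofs in \cite{MRS,Soto,Chen} are brief once the Cameron--Martin theorem is
granted, but that theorem carries the difficulty. To prove it (see, for instance,
\cite{VZ}), one extends $K_x\mapsto G(x)$ to an isometry from $\cH$ into $L^2$,
checks that the limiting variables are jointly Gaussian with $G$, and identifies
the law of $G$ under an exponential change of measure.

In place of all these steps we use the identity $K=(K-u\otimes u)+u\otimes u$.
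When $\|u\|_\cH<1$, our $Z$ is not even a function of the noise $W+Zu$, and it does
not have to be.

The one step that we add is the choice of $W$, which exists for the same reason
that $G$ does. No difficulty is concealed there. For finite $T$, the process $W$
is just a normal vector with a given covariance matrix. The finite case already
implies the general one, since the finite dimensional cylinders form a field and
the sets $A$ satisfying (\ref{eq:dp}) form a monotone class. Defining $W$ on all
of $T$ only spares us that extension.

\section{Examples}
\label{sec:examples}

\subsection{Brownian Noise}

Let $T=[0,1]$ and $K(s,t)=\min(s,t)$, and suppose that two neighboring functions
differ by $t\mapsto\Delta t$. Then $u(t)=t$, and $W$ has covariance
$\min(s,t)-st$, so it is a Brownian bridge. The splitting in
Proposition~\ref{prop:main} is the usual construction $W(t)+Zt$ of Brownian motion
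from a bridge and an independent endpoint. The change of database moves the
endpoint and leaves the bridge alone.

\subsection{Outputs in a Banach Space}

Let $G$ be a centered Gaussian element of a real separable Banach space
$\mathbb{B}$, and let $f_D\in\mathbb{B}$. Take $T$ to be the dual space
$\mathbb{B}^*$, and regard $f\in\mathbb{B}$ as the function $\ell\mapsto\ell(f)$.
Then $G$ is a Gaussian process on $T$ with covariance
$K(\ell,\ell')=\E\,\ell(G)\ell'(G)$.

The Cameron--Martin norm of $f$ is $\sup\{\ell(f):K(\ell,\ell)\le1\}$ \cite{Bog}.
If this is at most $\Delta$ for $f=f_D-f_{D'}$, then by scaling
$\ell(f)^2\le\Delta^2K(\ell,\ell)$ for every $\ell$. With $\ell=\sum_ia_i\ell_i$
this is (\ref{eq:sens}). Since $\mathbb{B}$ is separable, $\mathbb{B}^*$ generates
its Borel $\sigma$-field. Proposition~\ref{prop:main} therefore gives privacy on
all Borel sets of $\mathbb{B}$. This recovers \cite[Theorem 3.3]{MRS} without the
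Cameron--Martin theorem.

\section{Conclusion}

For a fixed pair of neighboring databases, a function perturbed by a Gaussian
process can be simulated from one perturbed number, and so it is at least as
private as that number. The identity (\ref{eq:reduce}) expresses this without
reference to any particular definition of privacy. It therefore applies equally
to any other way of comparing $P_D$ with $P_{D'}$ that respects randomized
post-processing.

\end{document}
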